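# THE WORST-CASE EFFECT OF BOUNDED PERTURBATIONS OF GAUSSIANS ON THE SEQUENTIAL GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

> Let a density on $R^n$ be multiplied by a function with values in $[1,K]$ and renormalized, and put $\kappa=n(K-1)/\sqrt K$. The $L_2$ relaxation time of the Gibbs sampler with sequential sweep is shown to grow by a factor of at most a constant times $1+\kappa^2$. If the original density is Gaussian, the spectral gap (one minus the spectral radius) retains at least a constant times the fraction $\min\{1,n^{-1}\log(1+\kappa^{-2})\}$ of its value. For every $n\ge 24$ and $K>1$, both bounds are attained, up to absolute constants, by smooth perturbations of ill-conditioned Gaussians. In particular, for any fixed $K>1$ the gap of the sequential sweep can shrink by a factor of order $n^3$, although that of the random sweep changes by a factor of at most $K$.

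*AMS subject classifications.* 60J22, 47B38, 65F10.
*Key words and phrases.* Second eigenvalue, systematic scan, comparison lemma, products of projections.

## 1. Introduction.

The Gibbs sampler simulates from a positive density $\phi$ on $R^n$ by redrawing one coordinate at a time from its conditional distribution. Its rate of convergence can be computed for Gaussians and for few other densities. It is therefore important to know how much of that rate survives when the density is changed.

Redrawing the $k$th coordinate corresponds to the orthogonal projection $P_k$ of $L_2(\phi)$ onto the space $S_k$ of functions which do not depend on $x_k$. The random sweep has the operator $L_{\rm ran}=n^{-1}\sum_kP_k$, and the sequential sweep has the operator $L=P_n\cdots P_1$. All operators will act on complex functions modulo constants, with the standard deviation as norm. Since $L$ is not normal in general, its speed has two natural measures,

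$$\mathrm{GAP}(L)=1-\lim_{t\to\infty}\|L^t\|^{1/t},\qquad \tau(L)=\min\{t\ge1:\ \|L^t\|\le 1/2\}.$$

The first is the asymptotic rate and the second is the relaxation time. Reversing the order of the sweep replaces $L$ by its adjoint and changes neither.

Call $\tilde\phi$ a *$K$-perturbation* of $\phi$ if $\tilde\phi\propto\rho\phi$ with $1\le\rho\le K$, and mark its operators with a tilde. Amit [(1996), Lemma 2] proved that $\mathrm{GAP}(\tilde L_{\rm ran})\ge \mathrm{GAP}(L_{\rm ran})/K$, in the spirit of the perturbation principle of Holley and Stroock (1987). For the sequential sweep and Gaussian $\phi$, the estimate of Amit (1991) deteriorates by the factor $K^{n-1}$. Amit (1996) sets these results side by side and cautions that the difference may lie in the bounds rather than in the algorithms. The question addressed here is what the best comparison lemma for the sequential sweep is.

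A polynomial bound can be extracted from later comparisons of the two sweeps. Write $\lambda=n\,\mathrm{GAP}(L_{\rm ran})$. Gaitonde and Mossel (2024), improving on Chlebicka, Łatuszyński and Miasojedow (2025), showed that $1-\|L\|$ is at least of order $\lambda/n^2$. In the other direction, an inequality of Gao (2015) implies that $\tau(L)$ is at least of order $1/\lambda$; see Kwon (2026) for its use in this setting. Passing to the random sweep and back therefore gives $\tau(\tilde L)=O(Kn^2)\,\tau(L)$. This bound loses $n^2$ even when $K=1$. Moreover, the examples which show that its two steps are sharp are unrelated densities, so they do not show that a bounded perturbation can cause any loss which grows with $n$. Work on approximate Gibbs samplers, such as Lin, Smith and Zhao (2026), concerns a different question, the error in the stationary distribution.

This paper determines the order of the loss jointly in $n$ and $K$. Let

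$$\kappa=\frac{n(K-1)}{\sqrt K}.$$

For all $n\ge24$ and $K>1$ it is shown that

$$\sup\frac{\tau(\tilde L)}{\tau(L)}\asymp 1+\kappa^2,\qquad 
\inf\frac{\mathrm{GAP}(\tilde L)}{\mathrm{GAP}(L)}\asymp\min\Big\{1,\ \frac1n\log\Big(1+\frac1{\kappa^{2}}\Big)\Big\}. \tag{1}$$

The extrema are over all Gaussian densities on $R^n$ and all their $K$-perturbations, and $\asymp$ means equality up to absolute constant factors. The upper bound on the relaxation time holds for non-Gaussian $\phi$ as well. For $K\ge2$ that bound has the order already described. What is new is its form near $K=1$, the corresponding bound for the gap, and the matching examples.

Thus the relaxation time is stable uniformly in the dimension exactly when $K-1=O(1/n)$. The gap is far more fragile. It is stable only when $K-1$ is exponentially small in $n$, and $K=1+n^{-10}$ can already cost a factor of order $n/\log n$. For fixed $K>1$, say $K=1.01$, the cost is of order $n^3$. Measured by the gap, and up to constants depending on $K$, the sequential sweep in this example is $n$ times faster than $n$ random updates before the perturbation and $n^2$ times slower after it.

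The bounds are proved in Section 2 and the examples are constructed in Section 3. The construction starts from a known effect. When a block of coordinates is coupled mainly through its sum, the sweep circulates values around the block instead of damping them. This is the source of the slow examples of Roberts and Rosenthal (2015) and Sun and Ye (2021). Here circulations in opposite directions are coupled so that they balance for the Gaussian. The strength of each is proportional to the variance of a block sum, which a bounded perturbation can change.

The examples are adapted to the order of the sweep, and their perturbations are not products of functions of single coordinates. They are obtained through a limit in which the Gaussian degenerates, and no bound on their condition numbers is claimed.

## 2. Comparison bounds for the sequential sweep.

Let $H$ be $L_2(\phi)$ modulo constants, with the covariance as inner product, linear in the first argument. Put $\mathscr E(f)=\sum_k\|f-P_kf\|^2$, so that $\lambda=\inf\mathscr E(f)/\|f\|^2$. The first lemma records the known inequalities mentioned above, in the form needed later.

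**LEMMA 1.** *For $f\in H$ and $t\ge1$,*

$$n^{-2}\mathscr E(f)\le\|f\|^2-\|Lf\|^2\le2\,\mathrm{Re}\langle (I-L)f,f\rangle,\qquad \|f\|^2-\|L^tf\|^2\le4t\,\mathscr E(f).$$

PROOF. Let $f_0=f$ and $f_k=P_kf_{k-1}$, with the index of $P_k$ taken modulo $n$. Then $\Delta_t=\|f\|^2-\|L^tf\|^2$ equals $\sum_{k\le tn}\|f_{k-1}-f_k\|^2$. For $k\le n$ we have $\|f-P_kf\|^2\le\|f-f_k\|^2\le n\Delta_1$, which gives the first inequality. The other two follow from

$$\Delta_t\le 2\,\mathrm{Re}\langle f-L^tf,f\rangle=2\,\mathrm{Re}\sum_{k\le tn}\langle f_{k-1}-f_k,f-P_kf\rangle\le2\big(\Delta_t\,t\,\mathscr E(f)\big)^{1/2}.\qquad\square$$

By Lemma 1 and the inequality $2^{-1/\tau}\le1-1/(2\tau)$,

$$\mathrm{GAP}(L)\ge\frac{\lambda}{2n^2},\qquad \tau(L)\ge\frac3{16\lambda},\qquad \mathrm{GAP}(L)\ge\frac1{2\tau(L)}. \tag{2}$$

*General densities.* The covariance under a $K$-perturbation is a second inner product on $H$. Multiplying it by a constant changes neither projections nor operator norms. Since a variance is a minimum of mean squares, the constant can be chosen so that

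$$K^{-1}\|f\|^2\le\|f\|_\sim^2\le\|f\|^2. \tag{3}$$

Norms of operators with a tilde refer to $\|\cdot\|_\sim$. Lemma 2 and Theorem 1 use only (3) and the fact that $P_k$ and $\tilde P_k$ are the orthogonal projections onto the same closed subspace $S_k$ in the two inner products.

Write $\langle f,g\rangle_\sim=\langle\Gamma f,g\rangle$ with $K^{-1}I\le\Gamma\le I$. Since $I-\Gamma=(\Gamma^{-1/2}-\Gamma^{1/2})\Gamma^{1/2}$,

$$|\langle f,g\rangle-\langle f,g\rangle_\sim|\le\frac\kappa n\,\|f\|_\sim\|g\|. \tag{4}$$

Let $T$ and $\tilde T$ be the restrictions of $L$ and $\tilde L$ to $S_n$, which contains both ranges. The next lemma takes the place of the comparison of Dirichlet forms.

**LEMMA 2.** *For $u,v\in S_n$ and $|z|=1$,*

$$\big|\langle(I-zT)u,v\rangle-\langle(I-z\tilde T)u,v\rangle_\sim\big|\le\kappa\,\big|\langle(I-z\tilde T)u,u\rangle_\sim\big|^{1/2}\,\big|\langle(I-zT)v,v\rangle\big|^{1/2}.$$

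PROOF. For $g,h\in H^n$ define

$$a(g,h)=\sum_{k=1}^n\langle g_k-g_{k-1},h_k\rangle,\qquad\text{where } g_0=zg_n,$$

and define $\tilde a$ in the same way from the second inner product. Let $z=e^{i\theta}$ with $0\le\theta<2\pi$. The map $(g_k)\mapsto(g_{k-1})$ is given by a scalar unitary matrix with eigenvalues $e^{i\omega_j}$, where $\omega_j=(\theta+2\pi j)/n$ and $0\le j<n$. A scalar unitary change of basis preserves both inner products on $H^n$. In the new basis,

$$a(g,h)=\sum_j(1-e^{i\omega_j})\langle\hat g_j,\hat h_j\rangle ,$$

and likewise for $\tilde a$.

Now $1-e^{i\omega}=2\sin(\omega/2)\,e^{i(\omega-\pi)/2}$, so the $n$ coefficients lie in a sector of opening $\pi-\pi/n$. Projecting on its bisector gives

$$|a(h,h)|\ge\sin\frac{\pi}{2n}\sum_j|1-e^{i\omega_j}|\,\|\hat h_j\|^2\ge\frac1n\sum_j|1-e^{i\omega_j}|\,\|\hat h_j\|^2,$$

and likewise for $\tilde a(g,g)$. By (4) and the Cauchy–Schwarz inequality,

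$$|a(g,h)-\tilde a(g,h)|\le\kappa\,|\tilde a(g,g)|^{1/2}|a(h,h)|^{1/2}. \tag{5}$$

Take $g_n=u$, $h_n=v$ and, for $1\le k<n$,

$$g_k=z\tilde P_k\cdots\tilde P_1u,\qquad h_k=P_k\cdots P_{n-1}v.$$

For $k<n$, the vector $g_k-g_{k-1}$ is orthogonal to $S_k$ in the second inner product, and $h_k-h_{k+1}$ is orthogonal to $S_k$ in the first. Hence, for all $g',h'\in S_1\times\cdots\times S_n$,

$$\tilde a(g,h')=\langle(I-z\tilde T)u,h'_n\rangle_\sim,\qquad a(g',h)=\langle g'_n,v\rangle-\langle zg_n',h_1\rangle=\langle(I-zT)g_n',v\rangle .$$

Substituting these in (5) proves the lemma. □

REMARK. Sector conditions for products of conditional expectations go back to Delyon and Delyon (1999). The sum $\sum_j|1-e^{i\omega_j}|\|\hat h_j\|^2$ measures half a derivative in time, a device used for parabolic equations by Kaplan (1966).

**THEOREM 1** (Comparison theorem). *Let $\tilde\phi$ be a $K$-perturbation of a density $\phi$ with $\tau=\tau(L)<\infty$. Then for every integer $t\ge1$,*

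$$\|\tilde L^{3t}\|\le\|L^t\|+\frac{2\kappa(1+\kappa)\tau}{t}. \tag{6}$$

*In particular, $\tau(\tilde L)\le45(1+\kappa^2)\,\tau(L)$.*

PROOF. Put $R=2\tau$. For $|z|=1$ we have $\|(I-zT)^{-1}\|\le\sum_{t\ge0}\|L^t\|\le R$. Define $J:S_n\to S_n$ by $\langle Jf,v\rangle=\langle f,v\rangle_\sim$ for $v\in S_n$. By (3), $\|Jf\|\le\|f\|_\sim$.

Let $u\in S_n$ and $f=(I-z\tilde T)u$. Apply Lemma 2 with $v=[(I-zT)^{-1}]^*e$, and take the supremum over $e\in S_n$ with $\|e\|=1$. This gives

$$\|u-(I-zT)^{-1}Jf\|\le\kappa\big(R\,\|f\|_\sim\|u\|_\sim\big)^{1/2}. \tag{7}$$

Therefore $\|u\|_\sim\le R\|f\|_\sim+\kappa(R\|f\|_\sim\|u\|_\sim)^{1/2}$, and so $\|u\|_\sim\le(1+\kappa)^2R\|f\|_\sim$. A point of the unit circle in the spectrum of a contraction is an approximate eigenvalue. It follows that $\tilde T$ has spectral radius less than 1, and (7) becomes

$$\|(I-z\tilde T)^{-1}f-(I-zT)^{-1}Jf\|\le\kappa(1+\kappa)R\,\|f\|_\sim,\qquad f\in S_n,\ |z|=1. \tag{8}$$

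Fix $w\in S_n$ with $\|w\|_\sim=1$, and use (8) with $f=\sum_{s=0}^{t-1}z^s\tilde T^sw$. For $r\ge t-1$, the coefficient of $z^r$ on the left-hand side is

$$b_r=t\,\tilde T^rw-\sum_{s=0}^{t-1}T^{r-s}J\tilde T^sw .$$

By Parseval's identity, $\sum_r\|b_r\|^2\le\kappa^2(1+\kappa)^2R^2t$. So one of the $t$ indices $r=2t-1,\dots,3t-2$ has $\|b_r\|\le\kappa(1+\kappa)R$. For this index all the exponents $r-s$ are at least $t$, and

$$t\,\|\tilde T^{3t-2}w\|_\sim\le t\,\|\tilde T^rw\|\le t\,\|L^t\|+\kappa(1+\kappa)R .$$

Since $\|\tilde L^{3t}\|\le\|\tilde T^{3t-2}\|$, this proves (6).

For $t=\lceil2(1+2\kappa)^2\tau\rceil$ both terms on the right of (6) are at most $1/4$. Hence $\tau(\tilde L)\le9(1+2\kappa)^2\tau\le45(1+\kappa^2)\tau$. □

*Gaussian case.* If $\phi$ is Gaussian, then $H$ is the orthogonal sum of the spaces $H_p$, $p\ge1$, of Hermite polynomials of degree $p$. Each $P_k$ acts on $H_p$ as the $p$th symmetric tensor power of its restriction to the $n$-dimensional space $H_1$ of linear functions [Goodman and Sokal (1989); Amit (1996), Section 2]. Consequently,

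$$\big\|L^t|_{H_p}\big\|\le\big\|L^t|_{H_1}\big\|^p,\qquad \|L^t\|=\big\|L^t|_{H_1}\big\|. \tag{9}$$

In particular $\mathrm{GAP}(L)>0$, by Lemma 1. The following estimate is of a standard kind; see Pták and Young (1980) and Davies and Simon (2006).

**LEMMA 3.** *Let $A$ be a contraction of an $n$-dimensional Hilbert space with spectral radius $1-\gamma<1$, and let $t_0=14n\lceil1/\gamma\rceil$. Then $\|A^{t_0}\|\le e^{-n}$.*

PROOF. The eigenvalues $a_j$ of $M=A^{\lceil1/\gamma\rceil}$ have modulus at most $1/2$. The Blaschke product $b(w)=\prod_j(w-a_j)/(1-\bar a_jw)$ satisfies $b(M)=0$. For $|w|=3/4$ each factor has modulus at least $(|w|-|a_j|)/(1-|a_j||w|)\ge2/5$.

The function $q(\zeta)=(b(w)-b(\zeta))/(w-\zeta)$ is bounded by 8 on the unit disk, and $(w-M)q(M)=b(w)I$. By von Neumann's inequality, $\|(w-M)^{-1}\|\le8(5/2)^n$. Cauchy's formula then gives

$$\|M^{14n}\|\le6\,(3/4)^{14n}(5/2)^n\le6\cdot20^{-n}\le e^{-n}.\qquad\square$$

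By (9) and Lemma 3, every Gaussian density satisfies

$$\|L^{t_0}\|\le e^{-n},\qquad \tau(L)\le t_0\le\frac{28\,n}{\mathrm{GAP}(L)}. \tag{10}$$

**THEOREM 2.** *There is an absolute constant $c_1>0$ such that, for every Gaussian density on $R^n$ and every $K$-perturbation of it with $K>1$,*

$$\mathrm{GAP}(\tilde L)\ge c_1\min\Big\{1,\frac1n\log(1+\kappa^{-2})\Big\}\,\mathrm{GAP}(L).$$

PROOF. Let $\ell=\min\{n,\log(1+\kappa^{-2})\}$. By (10) it is enough to show that $\mathrm{GAP}(\tilde L)\ge\ell/(810\,t_0)$.

If $\ell<8$, then $\ell(1+\kappa^2)\le9$. The claim follows because (2) and Theorem 1 give $\mathrm{GAP}(\tilde L)\ge1/(90(1+\kappa^2)t_0)$.

If $\ell\ge8$, then $\kappa\le\sqrt2\,e^{-\ell/2}\le1$, and (6) gives

$$\|\tilde L^{3t_0}\|\le e^{-n}+4\kappa\le7e^{-\ell/2}\le e^{-\ell/4}.$$

Hence $\mathrm{GAP}(\tilde L)\ge1-e^{-\ell/(12t_0)}\ge\ell/(24t_0)$. □

## 3. Perturbations which attain the bounds.

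Suppose for now that $n=4m$ and $m=2d$, with $d\ge3$. Divide the coordinates into four consecutive blocks of length $m$, and let $y_1,\dots,y_4$ be the block sums. Let $V\subset R^n$ be the subspace on which all four sums vanish, and let $\Pi$ be the orthogonal projection onto $V$. For a small parameter $\eta>0$, put $\xi=\eta\Pi x$ and

$$\phi_\eta(x)\propto e^{-U(\xi)}\prod_{a=1}^4\psi_a(y_a). \tag{11}$$

Here $e^{-U}$ is a density on $V$, and $\psi_a$ is an even density on the line with variance $\sigma_a^2$. Each of these five densities is assumed to be a centered Gaussian density times the exponential of a smooth bounded function with bounded gradient. Let $L_\eta$ be the sequential sweep operator of $\phi_\eta$.

The map $x\mapsto(\xi,y)$ is a linear bijection, and the law of $(\xi,y)$ does not depend on $\eta$. Error terms below are in the $L_2$ norm of this law unless otherwise stated, as $\eta\to0$ with everything else fixed.

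*The limit as $\eta\to0$.* Let $e_k$ be the $k$th coordinate vector and $a(k)$ the block containing $k$. Let $C$ send $e_k$ to its cyclic predecessor within its block. Put

$$w_k=(I-C)e_k\in V,\qquad B=\sum_k\sigma^2_{a(k)}w_ke_k^t .$$

Thus $B$ equals $\sigma_a^2(I-C)$ on block $a$. We regard it as an operator on $V$. Its symmetric part is $\frac12\sum_k\sigma_{a(k)}^2w_kw_k^t$, which is positive definite on $V$.

A *test function* is a smooth complex function on $V$ with bounded derivatives of orders one to three. For a test function $F$, define

$$\mathscr AF=\mathrm{tr}(B\nabla^2F)-(B\nabla U)\cdot\nabla F=\sum_k\mathscr A_kF,$$

where

$$\mathscr A_kF=\sigma^2_{a(k)}\Big[\tfrac12\partial_{w_k}^2F-(e_k\cdot\nabla U)\,\partial_{w_k}F\Big].$$

To follow a function through the sweep, set

$$\zeta_0=\eta\Big(x-\sum_ay_ae_{am}\Big),\qquad \zeta_k=\zeta_{k-1}-\eta\,y_{a(k)}w_k .$$

For $k$ in block $a$ this means $\zeta_k=\eta\big(x-y_ae_k-\sum_{b\ne a}y_be_{bm}\big)$. Hence $\zeta_k$ lies in $V$ and does not depend on $x_k$. Also $\zeta_n=\zeta_0$, and $\zeta_k=\Pi\zeta_k=\xi+O(\eta|y|)$ pointwise. The next computation combines the perturbed test function method [see Kushner (1984)] with the integration by parts of Stein (1986).

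**LEMMA 4.** *For each $a$, $L_\eta y_a=O(\eta)$. For every test function $F$,*

$$L_\eta[F(\zeta_0)]=F(\zeta_0)+\eta^2(\mathscr AF)(\xi)+o(\eta^2).$$

PROOF. Fix $k$ and let $a=a(k)$. For a continuous function $h$ of polynomial growth, with mean $\bar h$ under $\psi_a$, put

$$h^\dagger(y)=\frac1{\psi_a(y)}\int_y^\infty(h-\bar h)\psi_a=-\frac1{\psi_a(y)}\int_{-\infty}^y(h-\bar h)\psi_a .$$

This is again continuous and of polynomial growth, because $\psi_a$ is within constant factors of a Gaussian density. Integration by parts in $x_k$ gives

$$P_k[h(y_a)]-\bar h=-\eta\,P_k\big[h^\dagger(y_a)\,e_k\cdot\nabla U(\xi)\big]. \tag{12}$$

The right-hand side is $O(\eta)$ in $L_4$.

If $G$ is continuous and of polynomial growth on $V$, then $G(\zeta_k)\to G(\xi)$ in $L_4$ by dominated convergence. The factor $G(\zeta_k)$ can be taken outside $P_k$. Therefore

$$P_k[h(y_a)G(\xi)]=\bar h\,G(\xi)+o(1). \tag{13}$$

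For $h(y)=y$ the mean of $h^\dagger$ is $\sigma_a^2$. So (12) and (13) yield

$$P_ky_a=-\eta\,\sigma_a^2\,e_k\cdot\nabla U(\xi)+o(\eta),\qquad P_ky_a^2=\sigma_a^2+o(1). \tag{14}$$

The projections which precede block $a$ fix $y_a$, so the first assertion follows.

For the second assertion, expand

$$F(\zeta_{k-1})=F(\zeta_k)+\eta y_a\,\partial_{w_k}F(\zeta_k)+\tfrac12\eta^2y_a^2\,\partial^2_{w_k}F(\zeta_k)+O(\eta^3).$$

Since $\zeta_k$ does not depend on $x_k$, (14) gives

$$P_k[F(\zeta_{k-1})]=F(\zeta_k)+\eta^2(\mathscr A_kF)(\xi)+o(\eta^2).$$

By (13) with $h=1$, the later projections change $(\mathscr A_kF)(\xi)$ only by $o(1)$. Apply $P_1,\dots,P_n$ in turn and use $\zeta_n=\zeta_0$. □

Call $\mu$ an *approximate eigenvalue* of $-\mathscr A$ if there are test functions $F_j$ such that $F_j(\xi)$ has variance 1 and the variance of $(\mathscr AF_j+\mu F_j)(\xi)$ tends to 0.

**LEMMA 5.** (i) *If all five densities in (11) are Gaussian and $\xi$ has covariance $\Sigma$, then $\liminf\eta^{-2}\mathrm{GAP}(L_\eta)$ is at least the smallest real part of an eigenvalue of $B\Sigma^{-1}$.*

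(ii) *For any density of the form (11), if $\mu$ is an approximate eigenvalue of $-\mathscr A$, then $\limsup\eta^{-2}\mathrm{GAP}(L_\eta)\le\mathrm{Re}\,\mu$.*

PROOF. Part (ii) is proved in the Appendix. For (i), by (9) it suffices to consider linear eigenfunctions $b\cdot\zeta_0+b'\cdot y$, with $b$ in the complexification of $V$. Write the eigenvalue as $1-\eta^2\mu'$; we may assume that its modulus is at least $1/2$. The norm of such a function is comparable to $|b|+|b'|$, uniformly for small $\eta$.

With $A=B\Sigma^{-1}$ we have $\mathscr A(b\cdot\xi)=-(A^tb)\cdot\xi$. Comparing coefficients in Lemma 4 gives

$$\eta^2|(A^t-\mu')b|\le o(\eta^2)|b|+O(\eta)|b'|,\qquad \tfrac12|b'|\le o(\eta^2)|b|+O(\eta)|b'| .$$

Thus $|b'|=o(\eta^2)|b|$ and $|(A^t-\mu')b|=o(1)|b|$. So $\mu'$ is within $o(1)$ of the spectrum of $A$, and $|1-\eta^2\mu'|=1-\eta^2\mathrm{Re}\,\mu'+O(\eta^4)$. □

*Choice of the covariance.* Identify $R^n$ with $\mathbb C^m\oplus\mathbb C^m$. Blocks 1 and 2 are the real and imaginary parts of the first summand, and blocks 3 and 4 those of the second. Then $V=V_0\oplus V_0$, where $V_0\subset\mathbb C^m$ consists of the vectors with sum zero. The real inner product is the real part of the Hermitian one.

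Take $\sigma_1^2=\sigma_2^2=1$ and $\sigma_3^2=\sigma_4^2=1/\alpha$. Then $B$ becomes the complex linear map

$$B_\alpha=(I-C)\oplus\alpha^{-1}(I-C).$$

A positive definite Hermitian operator $\Sigma$ on $V$ is also a covariance on the underlying real space. The eigenvalues of $B_\alpha\Sigma^{-1}$ as a real operator are its eigenvalues as a complex operator together with their conjugates.

Nonsymmetric linear drifts with favorable spectra were constructed by Lelièvre, Nier and Pavliotis (2013). Here $B_\alpha$ is dictated by the sweep and only $\Sigma$ is free. It will be chosen so that the slow part of $B_1\Sigma^{-1}$ is nearly a single Jordan block, and so that changing $\alpha$ alters the corner entry of that block. The sensitivity of a Jordan block to its corner entry is classical [see Trefethen and Embree (2005)].

**LEMMA 6.** *For each $\alpha>1$ there is a positive definite Hermitian $\Sigma$ such that every eigenvalue of $B_1\Sigma^{-1}$ has real part greater than $1/2$, while $B_\alpha\Sigma^{-1}$ has an eigenvalue $\mu$ with*

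$$0<\mathrm{Re}\,\mu\le\frac1d\log\Big(1+\frac{16\pi^2\alpha}{d^2(\alpha-1)^2}\Big). \tag{15}$$

PROOF. On $\mathbb C^d$ let $C_\omega(u_1,\dots,u_d)=(u_2,\dots,u_d,\omega u_1)$, and let $\mathbf 1$ be the vector of ones. Since $C_\omega^d=\omega I$, for $\omega\neq1$ we have

$$(I-C_\omega)^{-1}=\frac1{1-\omega}\sum_{j=0}^{d-1}C_\omega^j=(I-C_0)^{-1}+\frac{\omega}{1-\omega}\mathbf 1\mathbf 1^t. \tag{16}$$

The isometry $\iota u=(u,-u)/\sqrt2$ maps $\mathbb C^d$ into $V_0$ and satisfies $C\iota=\iota C_{-1}$. The unit vectors $v_\pm=m^{-1/2}(e^{\pm2\pi ik/d})_{k\le m}$ lie in $V_0$. They have period $d$, so they are orthogonal to the range of $\iota$. They are eigenvectors of $(I-C)^{-1}$ with eigenvalues $h$ and $\bar h$, respectively, where

$$h=\frac1{1-e^{2\pi i/d}},\qquad h+\bar h=1,\qquad|h|=\frac1{2\sin(\pi/d)}.$$

Define $W:\mathbb C^d\to V_0\oplus V_0$ by

$$Wu=\Big(\iota u+\frac{\mathbf 1^tu}{\sqrt2}\,v_-,\ \ \frac{\mathbf 1^tu}{\sqrt2}\,v_+\Big).$$

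Put $\beta=(\alpha-1)h/2$ and $\omega=\beta/(1+\beta)$. Two uses of (16) give

$$W^*B_\alpha^{-1}W=(I-C_{-1})^{-1}+\frac{\bar h+\alpha h}2\,\mathbf 1\mathbf 1^t=(I-C_0)^{-1}+\beta\,\mathbf 1\mathbf 1^t=(I-C_\omega)^{-1}. \tag{17}$$

The same identity holds for $B_1$, with $\omega=0$.

Let $\Sigma=WW^*+\delta I$. As $\delta\downarrow0$, the eigenvalues of $\Sigma B_\alpha^{-1}$ converge to those of $WW^*B_\alpha^{-1}$, which are the eigenvalues of (17) together with zeros. Hence $d$ eigenvalues of $B_\alpha\Sigma^{-1}$ converge to the numbers $1-q$ with $q^d=\omega$, and the others tend to infinity in modulus.

Every eigenvalue of $B_\alpha\Sigma^{-1}$ has the form $\langle B_\alpha v,v\rangle/\langle\Sigma v,v\rangle$. Since the Hermitian part of $B_\alpha$ is positive definite, these numbers lie in a sector $|\arg z|\le\theta_0<\pi/2$ which does not depend on $\delta$. So all real parts are positive, and those of the divergent eigenvalues tend to $+\infty$. The same reasoning applies to $B_1$, for which all the finite limits equal 1. This proves the first assertion for small $\delta$.

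For the second assertion, write $|\omega|^{-2}=1+X$, where

$$X=\frac{1+2\,\mathrm{Re}\,\beta}{|\beta|^2}=\frac{8(1+\alpha)\sin^2(\pi/d)}{(\alpha-1)^2}\le\frac{16\pi^2\alpha}{d^2(\alpha-1)^2}.$$

Let $\theta$ be the principal argument of $\omega$. Since $\mathrm{Re}(1/\omega)=1+\mathrm{Re}(1/\beta)\ge1$, we have $\cos\theta\ge|\omega|$. Therefore $\theta^2\le-2\log\cos\theta\le\log(1+X)$. For $q=|\omega|^{1/d}e^{i\theta/d}$,

$$\mathrm{Re}(1-q)\le\big(1-|\omega|^{1/d}\big)+\Big(1-\cos\frac\theta d\Big)\le\Big(\frac1{2d}+\frac1{2d^2}\Big)\log(1+X)<\frac1d\log(1+X).$$

So (15) holds for small $\delta$. □

*Choice of the perturbation.* Let $K_1=\min\{K,2\}$ and $K_2=K/K_1$. The factor $K_1$ is spent on the block sums. Put $\varepsilon=(K_1-1)/6$, so that

$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\le1+6\varepsilon=K_1 .$$

A standard normal $Y$ has $E\cos Y=e^{-1/2}$ and $EY^2\cos Y=0$. Hence the density proportional to $(1+\varepsilon\cos y)e^{-y^2/2}$ has variance $1/\alpha$, where

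$$\alpha=1+\varepsilon e^{-1/2},\qquad (K_1-1)/10\le\alpha-1\le1. \tag{18}$$

Take $\Sigma$ and $\mu$ from Lemma 6 for this $\alpha$.

The remaining factor $K_2$ is spent on a barrier across the slow mode. Choose $v\in V$ with $(B_\alpha\Sigma^{-1})^*v=\bar\mu v$ and $\langle\Sigma v,v\rangle=1/2$, and put

$$z(\xi)=\langle\xi,v\rangle,\qquad s=|z(\xi)|^2.$$

When $\xi$ is Gaussian with covariance $\Sigma$, the variable $z$ is standard complex normal and $s$ has density $e^{-s}$. Let $r$ be a smooth function with values in $[1/K_2,1]$ which equals $1/K_2$ on $[1,2]$ and 1 outside $[1/2,3]$. The example is the pair

$$\begin{aligned}
\phi(x)&\propto\exp\Big[-\tfrac12\langle\Sigma^{-1}\xi,\xi\rangle-\tfrac12\sum_{a=1}^4y_a^2\Big],\\
\tilde\phi(x)&\propto r(s)\,(1+\varepsilon\cos y_3)(1+\varepsilon\cos y_4)\,\phi(x).
\end{aligned} \tag{19}$$

Both densities have the form (11), and $\tilde\phi$ is a $K$-perturbation of $\phi$. If $K\le2$, then $r=1$ and only the two cosine factors remain.

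**LEMMA 7.** *For the density $\tilde\phi$ in (19), $-\mathscr A$ has a real approximate eigenvalue which is at most $322\,\mathrm{Re}\,\mu/K_2$.*

PROOF. We have $\nabla s=2zv$. Also $B_\alpha^*v=\bar\mu\Sigma v$, so $\langle B_\alpha v,v\rangle=\mu/2$. With the real trace and the real inner product, it follows that

$$\mathrm{tr}(B_\alpha\nabla^2s)=2\,\mathrm{Re}\,\mu,\qquad(B_\alpha\nabla s)\cdot\nabla s=(B_\alpha\Sigma^{-1}\xi)\cdot\nabla s=2s\,\mathrm{Re}\,\mu .$$

Put $p(s)=r(s)e^{-s}$. Since $\nabla U=\Sigma^{-1}\xi-(r'/r)\nabla s$, we obtain

$$\mathscr A[f(s)]=2\,\mathrm{Re}\,\mu\cdot(\mathscr Df)(s),\qquad\mathscr Df=(spf')'/p .$$

The operator $\mathscr D$ is the radial part of $\frac14[\Delta+\nabla\log p(|z|^2)\cdot\nabla]$ on the plane. For a smooth positive weight, the latter is essentially self-adjoint on $C_c^\infty$ in the weighted $L_2$ space [Bakry, Gentil and Ledoux (2014), Section 3.2]. By averaging over rotations, the radial functions in $C_c^\infty$ form a core for its radial part. Composed with $z(\xi)$, these are test functions. So if $\vartheta$ is the bottom of the spectrum of $-\mathscr D$ on radial functions of mean zero, then $2\vartheta\,\mathrm{Re}\,\mu$ is an approximate eigenvalue of $-\mathscr A$.

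Take a smooth $f$ with $f=1$ on $[0,1]$, $f=0$ on $[2,\infty)$ and $|f'|\le2$. The weight $p$ gives mass at least $e^{-3}$ to each of $[0,1/2]$ and $[3,\infty)$. Therefore

$$\vartheta\le\frac{\int s f'^2p}{\min_b\int(f-b)^2p}\le\frac{2/K_2}{e^{-3}/4}\le\frac{161}{K_2}.\qquad\square$$

**THEOREM 3.** *There is an absolute constant $c_2$ with the following property. For every $n\ge24$ and $K>1$ there are a Gaussian density on $R^n$ and a smooth $K$-perturbation of it such that*

$$\mathrm{GAP}(\tilde L)\le\frac{c_2}{n}\log(1+\kappa^{-2})\,\mathrm{GAP}(L)\qquad\text{and}\qquad\tau(\tilde L)\ge\frac{\kappa^2}{56\,c_2}\,\tau(L).$$

*If $K\le2$, the perturbed density is log-concave.*

PROOF. Let $d=\lfloor n/8\rfloor$, so that $d\ge3$ and $d\ge n/16$. Use (19) on the first $8d$ coordinates. Make the others independent standard normals under both densities, which changes none of the norms $\|L^t\|$ or $\|\tilde L^t\|$. By Lemmas 5, 6 and 7, for small enough $\eta$,

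$$\mathrm{GAP}(L)\ge\eta^2/2,\qquad\mathrm{GAP}(\tilde L)\le400\,\eta^2\,\mathrm{Re}\,\mu/K_2 .$$

Now use (15), (18) and the inequality $\log(1+bx)\le b\log(1+x)$ for $b\ge1$, $x\ge0$. For an absolute constant $c$,

$$\frac{\mathrm{GAP}(\tilde L)}{\mathrm{GAP}(L)}\le\frac{c}{nK_2}\log\Big(1+\frac1{n^2(K_1-1)^2}\Big).$$

If $K\le2$, then $K_2=1$ and $n(K_1-1)\ge\kappa$. If $K>2$, then $1\le\kappa^2\le Kn^2$, so

$$K_2^{-1}\log(1+n^{-2})\le2\kappa^{-2}\le4\log(1+\kappa^{-2}).$$

In both cases the first inequality holds with $c_2=4c$. By (2) and (10),

$$\tau(\tilde L)\ge\frac1{2\,\mathrm{GAP}(\tilde L)}\ge\frac{n\kappa^2}{2c_2\,\mathrm{GAP}(L)}\ge\frac{\kappa^2\,\tau(L)}{56\,c_2}.$$

Finally, the second derivative of $\log(1+\varepsilon\cos y)$ is at most $\varepsilon/(1-\varepsilon)<1$. Hence $\tilde\phi$ is log-concave when $r=1$. □

**COROLLARY 1.** *Both relations in (1) hold for all $n\ge24$ and $K>1$.*

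PROOF. Combine Theorems 1, 2 and 3 with the trivial perturbation $\rho=1$, for which both ratios equal 1. □

**COROLLARY 2.** *Fix $K>1$. There is a constant $c_K>0$ such that, for every $n\ge24$, the pair in Theorem 3 satisfies*

$$\mathrm{GAP}(L)\ge c_K\,n\lambda,\qquad\mathrm{GAP}(\tilde L)\le\frac{\tilde\lambda}{c_K\,n^2},$$

*where $\lambda=n\,\mathrm{GAP}(L_{\rm ran})$ and $\tilde\lambda=n\,\mathrm{GAP}(\tilde L_{\rm ran})$.*

PROOF. Amit's comparison lemma gives $\lambda/K\le\tilde\lambda\le K\lambda$. By (2) and (10), $\mathrm{GAP}(\tilde L)\ge\tilde\lambda/(2n^2)$ and $\mathrm{GAP}(L)\le150\,n\lambda$. Theorem 3 gives

$$\mathrm{GAP}(\tilde L)\le \frac{c_2K}{(K-1)^2\,n^3}\,\mathrm{GAP}(L).$$

Substituting each of the two preceding bounds in this inequality proves the result. □

**COROLLARY 3.** *For a real positive definite $n\times n$ matrix $Q$, let $\gamma(Q)$ be one minus the spectral radius of its Gauss–Seidel iteration matrix. For $n\ge24$ and $K>1$,*

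$$\inf_{Q\le\tilde Q\le KQ}\frac{\gamma(\tilde Q)}{\gamma(Q)}\asymp\min\Big\{1,\frac1n\log(1+\kappa^{-2})\Big\}.$$

PROOF. The conditional mean after a Gaussian sweep is a Gauss–Seidel step. So by (9), $\gamma(Q)$ is the gap of the sweep for the Gaussian with inverse covariance $Q$. On linear functions the two covariances satisfy (3), and the proofs of Theorems 1 and 2 apply with $H_1$ in place of $H$. This gives the lower bound.

For the upper bound, use Lemma 6 with $\alpha=K$. Let $\phi$ be as in (19), and obtain the second Gaussian by changing the variances of $y_3$ and $y_4$ to $1/K$. Then $Q\le\tilde Q\le KQ$, and for the second Gaussian the linear function $z(\xi)$ satisfies $\mathscr Az=-\mu z$. Lemma 5 and (15), with the padding used in Theorem 3, give a ratio of at most a constant times $n^{-1}\log(1+\kappa^{-2})$. The choice $\tilde Q=Q$ gives the ratio 1. □

## APPENDIX

**Persistence of approximate eigenvalues.** For an operator which is not normal, an approximate eigenvector need not indicate any nearby spectrum. Part (ii) of Lemma 5 holds because the number of slow modes stays bounded as $\eta\to0$. Let $D_\eta=\eta^{-2}(I-L_\eta)$, acting on functions modulo constants.

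**LEMMA A1.** *For each $M>0$ there is an integer $N$ such that, for all small $\eta$, $\mathrm{Re}\langle D_\eta f,f\rangle\ge M\|f\|^2$ on a subspace of codimension at most $N$.*

PROOF. The density (11) is a $K_0$-perturbation of a Gaussian density of the same form, with $K_0$ independent of $\eta$. Mark the objects belonging to this Gaussian with the index 0. Its inverse covariance $Q$ has bounded diagonal, and its smallest eigenvalue is at least a constant times $\eta^2$.

For a linear function $f=b\cdot x$, the form $\mathscr E_0(f)=\sum_k|b_k|^2/Q_{kk}$ is therefore at least a constant times $\eta^2\|f\|_0^2$. By Lemma 1, $\|L_0|_{H_1}\|^2\le1-c\eta^2$ for some $c>0$ independent of $\eta$.

Let $f\in\bigoplus_{p\ge p_0}H_p$. The codimension of this space depends only on $p_0$ and $n$. If $cp_0\eta^2\le1$, then Lemma 1 and (9) give

$$4\mathscr E_0(f)\ge\big(1-(1-c\eta^2)^{p_0}\big)\|f\|_0^2\ge\tfrac12cp_0\eta^2\|f\|_0^2 .$$

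Since $\mathscr E(f)$ is a sum of squared distances to fixed subspaces, (3) implies $\mathscr E(f)/\|f\|^2\ge K_0^{-1}\mathscr E_0(f)/\|f\|_0^2$. By Lemma 1 again,

$$\mathrm{Re}\langle D_\eta f,f\rangle\ge\frac{\mathscr E(f)}{2n^2\eta^2}\ge\frac{c\,p_0}{16\,n^2K_0}\|f\|^2 .$$

It remains to take $p_0$ large. □

PROOF OF LEMMA 5(ii). Let $F_j$ be the test functions associated with $\mu$. By Lemma 4, for each fixed $j$ and as $\eta\to0$,

$$\|F_j(\zeta_0)\|\to1,\qquad\|(D_\eta-\mu)F_j(\zeta_0)\|\to\|(\mathscr AF_j+\mu F_j)(\xi)\|.$$

Letting $j$ grow slowly enough as $\eta\to0$, we obtain unit vectors $f_\eta$ such that $g_\eta=(D_\eta-\mu)f_\eta\to0$.

Apply Lemma A1 with $M=|\mu|+2$. Let $E_\eta$ be the spectral projection of the nonnegative operator $(D_\eta+D_\eta^*)/2$ for the interval $[0,M)$. Its rank is at most $N$, and the Hermitian part of $D_\eta+ME_\eta$ is at least $M$. On the half-plane $\mathrm{Re}\,w<M-1$ we may therefore define

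$$Y_\eta(w)=(D_\eta+ME_\eta-w)^{-1},\qquad\|Y_\eta(w)\|\le\frac1{M-\mathrm{Re}\,w}\le1,$$

and

$$\Delta_\eta(w)=\det\Big[\big(I-ME_\eta Y_\eta(w)\big)\big|_{\mathrm{Ran}\,E_\eta}\Big].$$

The functions $\Delta_\eta$ are analytic and bounded by $(1+M)^N$, and $|\Delta_\eta(-M)|\ge2^{-N}$. If $\Delta_\eta(w)=0$, then $u=ME_\eta Y_\eta(w)u$ for some $u\ne0$. In that case $Y_\eta(w)u$ is an eigenvector of $D_\eta$ with eigenvalue $w$.

From the identity $f_\eta=Y_\eta(\mu)(g_\eta+ME_\eta f_\eta)$ we get

$$M\|E_\eta f_\eta\|\ge1-\|g_\eta\|,\qquad\big(I-ME_\eta Y_\eta(\mu)\big)E_\eta f_\eta=E_\eta Y_\eta(\mu)g_\eta\to0 .$$

So the smallest singular value of the matrix defining $\Delta_\eta(\mu)$ tends to 0. The other singular values are at most $1+M$, and hence $\Delta_\eta(\mu)\to0$.

By Montel's theorem, every sequence $\eta\to0$ has a subsequence along which $\Delta_\eta$ converges locally uniformly. The limit vanishes at $\mu$ but not at $-M$. By Hurwitz's theorem, $\Delta_\eta$ has zeros $w_\eta\to\mu$ along this subsequence. Then $1-\eta^2w_\eta$ is an eigenvalue of $L_\eta$, so $\mathrm{GAP}(L_\eta)\le\eta^2\,\mathrm{Re}\,w_\eta$. Since the original sequence was arbitrary, the assertion follows. □
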